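\documentclass[leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\si}{\sigma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{Binomial Tail Bounds of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For integers $0<k<n$ with $k$ at least the mean, the probability of more than $k$ heads in $n$ flips is written exactly as a normal tail minus a convergent series of positive terms. The empty partial sum gives the Zubkov--Serov upper bound. Keeping $r$ terms gives nested upper and lower bounds whose gap, relative to the probability of exactly $k$ heads, is $O(\min\{k,n-k\}^{-r})$, with an explicit constant depending only on $r$. Thresholds below the mean follow by symmetry.
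\end{abstract}

\maketitle

\section{Introduction}
Write $B(p,n)$ for the number of heads in $n$ independent flips of a coin with bias $p$, let $\si^2=p(1-p)$, and let $\Phi$ be the standard normal distribution function. Telgarsky \cite[Theorem 1.1]{telgarsky} showed that, for odd $n$ and $p<1/2$,
\begin{equation}\label{eq:old}
\P[B(p,n)\geq n/2]=(1/2-p)\sum_{j\geq(n+1)/2}\binom{2j}{j}\si^{2j}.
\end{equation}
The summands are positive, which makes \eqref{eq:old} a good source of bounds. It has two limitations, however. Its convergence is not uniform: as $p\to1/2$, every partial sum tends to $0$ while the tail tends to $1/2$. It is also tied to the center: the version for other thresholds \cite[Theorem 8.1]{telgarsky} can have summands of both signs, and no bounds are drawn from it. The series below has neither limitation.

Given integers $0<k<n$, set $a=k/n$, $b=1-a$, $\kappa=\min\{k,n-k\}$, and
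\[
D=a\ln\frac ap+b\ln\frac b{1-p},
\qquad
\beta_j=\prod_{i=1}^{\kappa}\frac{2i}{2i+2j+1}.
\]

\begin{thm}\label{thm:main}
When $0<k<n$ and $0<p\leq k/n$,
\begin{equation}\label{eq:main}
\P[B(p,n)>k]=1-\Phi\bigl(\sqrt{2nD}\bigr)-\frac{e^{-nD}}2\sum_{j\geq0}w_j\beta_j ,
\end{equation}
where the weights $w_j$ depend only on $k/n$ and $p$, are given explicitly by \eqref{eq:weights}, and satisfy
\[
w_0>w_1>w_2>\cdots>0,\qquad \sum_{j\geq0}w_j=1 .
\]
\end{thm}

This is proved in Section~\ref{sec:series}, apart from one inequality which is deferred to Appendix~\ref{sec:boundary}. Section~\ref{sec:weights} (``Closed-form Weights'') computes the $w_j$, and specializes \eqref{eq:main} to the central tail.

Since the weights form a probability distribution, the effect of truncating the series is easy to control. Section~\ref{sec:bounds} (``Bounding with Partial Sums'') shows that $r$ terms confine the tail to an interval of length at most
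\begin{equation}\label{eq:eps}
\epsilon_r(\kappa)\,\P[B(p,n)=k],
\qquad\text{where}\quad
\epsilon_r(\kappa)=\sqrt{\frac\pi2}\,\prod_{i=1}^r\frac{2i+1}{2\kappa+2i+1}.
\end{equation}
As a result, both $\P[B(p,n)\geq k]$ and $\P[B(p,n)\leq k]$ are determined to relative error $\epsilon_r(\kappa)$, for every $p\in(0,1)$. This error is $O(\kappa^{-r})$ for fixed $r$, and it is $O(r4^{-r})$ uniformly over $\kappa\geq r\geq1$. For example, when $\kappa\geq100$, five terms give relative error below $4\cdot10^{-8}$.

The closest earlier results are of two kinds. The first consists of inequalities valid for all $n$, but of fixed accuracy. Those of Zubkov and Serov \cite{zs}, which build on Alfers and Dinges \cite{ad}, locate the tail to within one atom. Those of Zhu, Li, and Hayashi \cite{zlh} are tight within a factor $89/44$, and McKay's estimate \cite{mckay} has uniform relative error $O(1/(\si\sqrt n))$. The second kind consists of the uniform asymptotic expansions of Temme \cite{temme} and of Lugannani and Rice \cite{lr}. These reach every order, but they do not assert convergence or the sign of the error. Theorem~\ref{thm:main} supplies every order, convergence, and the sign at once. Section~\ref{sec:compare} makes the comparison in more detail, and Section~\ref{sec:real} extends the identity to real $k$ and $n$.

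\section{Binomial Tails via Conformal Mapping}\label{sec:series}
The proof writes the tail as an integral along a path of steepest descent and splits off a normal tail, as in \cite{temme,lr}. What remains is a Laplace integral, which a classical substitution \cite{watson} turns into a factorial series. The new ingredient is Lemma~\ref{lem:boundary}, which forces this series to converge and to have positive terms.

Throughout, $0<p\leq a<1$, $\HH$ is the open upper half-plane, and logarithms are principal. Set
\[
\gamma=\min\{a,b\}=\frac\kappa n,\qquad z_0=\frac ba,\qquad \rho=\frac{1-p}p\geq z_0,
\]
and, for $z\in\C\setminus(-\infty,0]$,
\[
K(z)=\ln(1+z)-b\ln z+a\ln a+b\ln b .
\]
Direct calculation gives
\begin{equation}\label{eq:K}
K(z_0)=0,\qquad K(\rho)=D,\qquad K'(z)=\frac{a(z-z_0)}{z(1+z)} .
\end{equation}

\begin{lem}\label{lem:conformal}
$K$ maps $\HH$ conformally onto the slit strip
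\[
\Sigma=\{v:-\pi b<\Im v<\pi a\}\setminus[0,\infty).
\]
The inverse extends continuously to the upper and lower edges of the strip, and sends them to $(-\infty,-1)$ and $(-1,0)$ respectively.
\end{lem}
\begin{proof}
On $\HH$, $0<\arg(1+z)<\arg z<\pi$, so $-\pi b<\Im K<\pi a$. Next follow the boundary values of $K$ from left to right, using \eqref{eq:K}. Along $(-\infty,-1)$, $\Im K=\pi a$ and $\Re K$ decreases from $\infty$ to $-\infty$. Along $(-1,0)$, $\Im K=-\pi b$ and $\Re K$ increases from $-\infty$ to $\infty$. Along $(0,\infty)$, $K$ is real, decreases from $\infty$ to $0$, and increases back to $\infty$. Also $\Re K\to-\infty$ at $-1$, and $\Re K\to\infty$ at $0$ and at $\infty$. By the argument principle, each value in $\Sigma$ is taken exactly once.

If a point of the slit were taken in $\HH$, then so would be a positive one, since $K$ is open. Some nearby values in $\Sigma$ would then be taken a second time, close to the positive axis, which is impossible. Continuity of the inverse at the edges follows from $K'\neq0$ there.
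\end{proof}

Consequently $K$ has a square root $\eta$ which maps $\HH$ into $\HH$. Near the positive axis it agrees with $(z-z_0)\sqrt{K(z)/(z-z_0)^2}$, which maps $(0,\infty)$ onto $\mathbb R$ with positive derivative. By reflection, $\eta$ is a conformal map of $\C\setminus(-\infty,0]$, with $\eta(z_0)=0$ and $\eta(\rho)=\sqrt D$. Call its inverse $Z$, so that $K(Z(h))=h^2$. By Lemma~\ref{lem:conformal}, $Z$ is analytic on
\[
Q=\{h\in\C:|\Im h^2|<\pi\gamma\},
\]
and extends continuously to the closure $\overline Q$.

\begin{lem}\label{lem:pick}
Let $S(z)=(\eta(z)-\eta(\rho))/(z-\rho)$. When $z\in\HH$,
\[
-\arg z\leq\arg S(z)\leq0,
\qquad
|S(z)|^2\leq\eta'(\rho)\,\frac{\Im\eta(z)}{\Im z}.
\]
\end{lem}
\begin{proof}
Since $\eta$ maps $\HH$ to $\HH$ and is analytic and real on $(0,\infty)$, Nevanlinna's representation \cite[Chapter II]{donoghue} reads
\[
\eta(z)=A_0+A_1z+\int_{[0,\infty)}\left(\frac u{1+u^2}-\frac1{z+u}\right)d\nu(u),
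\]
with $A_0$ real, $A_1\geq0$, and $\nu$ a positive measure integrating $(1+u^2)^{-1}$. Thus
\[
S(z)=A_1+\int\frac{d\nu(u)}{(z+u)(\rho+u)},
\]
which gives the first claim. The second is the Cauchy--Schwarz inequality, because $\eta'(\rho)=A_1+\int(\rho+u)^{-2}d\nu$ and $\Im\eta(z)/\Im z=A_1+\int|z+u|^{-2}d\nu$.
\end{proof}

\begin{defn}
For $h\in Q$ and $t>0$, define
\[
\Psi(h)=-\ln S(Z(h))=\ln\frac{Z(h)-\rho}{h-\sqrt D},
\qquad
\Delta(t)=\Im\Psi(i\sqrt t).
\]
\end{defn}

The function $\Psi$ is analytic on $Q$, extends continuously to $\overline Q$, and satisfies $\Psi(\bar h)=\overline{\Psi(h)}$. Write $z_t=Z(i\sqrt t)\in\HH$. Since $K(z_t)=-t$, this point moves from $z_0$ to $-1$ as $t$ goes from $0$ to $\infty$. With arguments taken in $(0,\pi)$,
\begin{equation}\label{eq:Delta}
\Delta(t)=\arg(z_t-\rho)-\arg(i\sqrt t-\sqrt D).
\end{equation}
By Lemma~\ref{lem:pick}, the reality of $\Psi(0)$, and \eqref{eq:Delta},
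\begin{equation}\label{eq:Delta_props}
0\leq\Delta(t)\leq\arg z_t,\qquad \lim_{t\to0}\Delta(t)=0,\qquad\lim_{t\to\infty}\Delta(t)=\frac\pi2 .
\end{equation}
The angle $\Delta$ measures exactly how the binomial and normal tails differ.

\begin{lem}\label{lem:integral}
When $0<k<n$ and $0<p\leq k/n$,
\begin{align}
\P[B(p,n)>k]&=1-\Phi\bigl(\sqrt{2nD}\bigr)-\frac n\pi\int_0^\infty e^{-n(t+D)}\Delta(t)\,dt,\label{eq:tail_int}\\
\P[B(p,n)=k]&=\frac n\pi\int_0^\infty e^{-n(t+D)}\arg z_t\,dt.\label{eq:atom_int}
\end{align}
\end{lem}
\begin{proof}
By dominated convergence, it suffices to take $p<a$, that is, $\rho>z_0$. The binomial theorem gives
\[
e^{n(K(z)-D)}=\sum_{j=0}^n\P[B(p,n)=j]\,(z/\rho)^{k-j}.
\]
Let $\mathcal C$ be the closed curve formed by $t\mapsto z_t$ followed by its mirror image in reverse. It has finite length, since $|dz_t/dt|=1/|K'(z_t)|=O(e^{-t})$ as $t\to\infty$. It winds once about $0$, and does not wind about $\rho$. The residue of $(z/\rho)^{k-j}/(z-\rho)$ at $0$ is $-1$ when $j>k$, and is $0$ otherwise. Therefore
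\begin{equation}\label{eq:contour}
\begin{aligned}
\P[B(p,n)>k]&=-\frac1{2\pi i}\oint_{\mathcal C}\frac{e^{n(K(z)-D)}}{z-\rho}\,dz\\
&=-\frac1\pi\int_0^\infty e^{-n(t+D)}\,d\arg(z_t-\rho).
\end{aligned}
\end{equation}
Craig's formula \cite{craig} states that $1-\Phi(x)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\cos^2\theta)}d\theta$ for $x\geq0$. With $x^2=2nD$ and $\tan^2\theta=t/D$, it becomes
\[
1-\Phi\bigl(\sqrt{2nD}\bigr)=-\frac1\pi\int_0^\infty e^{-n(t+D)}\,d\arg(i\sqrt t-\sqrt D).
\]
Subtracting and integrating by parts gives \eqref{eq:tail_int}. Integrating $e^{n(K(z)-D)}/z$ over $\mathcal C$ gives \eqref{eq:atom_int} in the same way.
\end{proof}

It remains to expand $\Delta$. The signs in the expansion are governed by the following comparison on the boundary of $Q$, which is proved in Appendix~\ref{sec:boundary}.

\begin{lem}\label{lem:boundary}
When $\Re h>0$ and $\Im h^2=\pi\gamma$, $\Re\Psi(h)\geq\Re\Psi(-\bar h)$.
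\end{lem}

\begin{lem}\label{lem:expand}
There are numbers $w_0>w_1>\cdots>0$, which sum to $1$ and depend only on $a$ and $p$, such that for all $t>0$,
\begin{equation}\label{eq:expand}
\Delta(t)=\frac\pi2\sum_{j\geq0}w_j\,(1-e^{-t/\gamma})^{j+1/2}.
\end{equation}
\end{lem}
\begin{proof}
The function $(e^{v/\gamma}-1)/v$ has no zeros in $|\Im v|<2\pi\gamma$, so it has an analytic square root there which is positive on $\mathbb R$. With this root, set
\[
\xi(h)=h\sqrt{(e^{h^2/\gamma}-1)/h^2}.
\]
Then $\xi$ is odd, and its only zero in $\overline Q$ is a simple one at $0$. If $h\in\overline Q$ lies in the closed first quadrant, then $\Im\xi(h)^2\geq0$, so by continuity $\xi(h)$ lies in that quadrant too. For $x\in\C\setminus(-\infty,0]$, define
\begin{equation}\label{eq:F}
F(x)=\frac{\Psi(h)-\Psi(-h)}{2\xi(h)},\qquad\text{where } h^2=\gamma\ln x .
\end{equation}
The quotient is even and analytic on $Q$. Hence $F$ is well defined and analytic, $F(\bar x)=\overline{F(x)}$, and $F$ has continuous boundary values on each side of $(-\infty,0)$.

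As $|h|\to\infty$ in $\overline Q$, the point $Z(h)$ stays away from $\rho$. Moreover $\Re K(z)=a\ln|z|+O(1)$ for $|z|\geq2$, and $|\Im\Psi|\leq\pi$. It follows that $\Psi(h)=O(|h|^2)$. Since $\xi^2=x-1$, this gives $F(x)=O(|\ln x|)$ as $x\to0$, and $F(x)=O(|x|^{-1/2}|\ln x|)$ as $x\to\infty$. Cauchy's formula on a keyhole contour thus yields
\[
F(x)=\int_0^\infty\frac{g(u)}{x+u}\,du,\qquad g(u)=-\frac1\pi\Im F(-u+i0).
\]
To find the sign of $g$, take $h$ in the first quadrant with $h^2=\gamma\ln u+i\pi\gamma$. Then $\xi(h)=i\sqrt{1+u}$ and $\Re\Psi(-h)=\Re\Psi(-\bar h)$, so by Lemma~\ref{lem:boundary},
\[
g(u)=\frac{\Re\Psi(h)-\Re\Psi(-\bar h)}{2\pi\sqrt{1+u}}\geq0 .
\]
For $|y|<1$, expanding a geometric series now gives
\begin{equation}\label{eq:F_series}
F(1-y)=\frac\pi2\sum_{j\geq0}w_jy^j,
\qquad
w_j=\frac2\pi\int_0^\infty\frac{g(u)\,du}{(1+u)^{j+1}}\geq0 .
\end{equation}
When $h=i\sqrt t$ and $y=1-e^{-t/\gamma}$, \eqref{eq:F} reads $F(1-y)=\Delta(t)/\sqrt y$, which proves \eqref{eq:expand}. Letting $t\to\infty$, monotone convergence and \eqref{eq:Delta_props} give $\sum_jw_j=1$. In particular $g$ is not almost everywhere zero, so the $w_j$ are positive and strictly decreasing.
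\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert \eqref{eq:expand} into \eqref{eq:tail_int}, and integrate the positive series term by term. Since $n\gamma=\kappa$, the substitution $x=e^{-t/\gamma}$ gives
\[
n\int_0^\infty e^{-nt}(1-e^{-t/\gamma})^{j+1/2}dt
=\kappa\int_0^1x^{\kappa-1}(1-x)^{j+1/2}dx=\beta_j .\qedhere
\]
\end{proof}

\begin{rem}\label{rem:flip}
The restriction $p\leq k/n$ loses nothing. When $k/n<p<1$, the theorem applies to the right side of
\[
\P[B(p,n)<k]=\P[B(1-p,n)>n-k],
\]
and this exchange preserves $\kappa$, $D$, and the mass at the threshold.
\end{rem}

\section{Closed-form Weights}\label{sec:weights}
The integral in \eqref{eq:F_series} is needed only for its sign. Each weight can be computed from finitely many Taylor coefficients of elementary functions.

\begin{thm}\label{thm:weights}
When $0<p\leq a<1$ and $j\geq0$,
\begin{equation}\label{eq:weights}
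w_j=\frac{2(-1)^j}{\pi(2j+1)}\Res_{z=z_0}\;
\left(\frac1{z-\rho}-\frac{\eta'(z)}{\eta(z)-\sqrt D}\right)
\left(\sqrt{e^{K(z)/\gamma}-1}\right)^{-2j-1},
\end{equation}
where $\eta=\sqrt K$, and the roots of $K$ and $e^{K/\gamma}-1$ are the branches analytic and increasing at $z_0$. In particular, when $p<a$,
\[
w_0=\frac{2\sqrt\gamma}\pi\left(\frac1{\sqrt D}-\frac{p\sqrt{2b/a}}{a-p}\right).
\]
\end{thm}
\begin{proof}
Use $\xi$ as a local coordinate at $h=0$. By \eqref{eq:F} and \eqref{eq:F_series} with $y=-\xi^2$, the coefficient of $\xi^{2j+1}$ in $\Psi$ is $(-1)^j\pi w_j/2$. That coefficient is also the residue of $\xi^{-2j-1}d\Psi/(2j+1)$, and writing this differential in the coordinate $z$ gives \eqref{eq:weights}. For $j=0$, use $\eta'(z_0)^2=K''(z_0)/2=a^3/(2b)$ and $\rho-z_0=(a-p)/(ap)$.
\end{proof}

At the center the path $z_t$ is a semicircle, and the weights have a simple generating function. This gives the direct counterpart of \eqref{eq:old}.

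\begin{thm}\label{thm:central}
Let $n$ be odd and $p\in(0,1/2)$, and set $m=n+1$, $\kappa=m/2$, $\delta=1-2p$, and $\lambda=-\ln(4\si^2)$. Then
\begin{equation}\label{eq:central}
\P[B(p,n)\geq n/2]=1-\Phi\bigl(\sqrt{m\lambda}\bigr)+\frac12\binom m{m/2}\si^m-\frac{(2\si)^m}2\sum_{j\geq0}w_j\beta_j,
\end{equation}
where the $w_j$ are positive, sum to $1$, and satisfy, for $0<y<1$,
\[
\frac\pi2\sum_{j\geq0}w_jy^{j+1/2}
=\arcsin\sqrt y-\arctan\sqrt{\frac y{\delta^2(1-y)}}+\arctan\sqrt{\frac{-\ln(1-y)}\lambda}.
\]
\end{thm}
\begin{proof}
Given a tie after $m$ flips, the last flip is a tail with probability $1/2$. Hence
\[
\P[B(p,n)\geq n/2]=\P[B(p,m)>m/2]+\tfrac12\P[B(p,m)=m/2].
\]
Theorem~\ref{thm:main}, applied to $m$ flips with $a=b=\gamma=1/2$ and $D=\lambda/2$, gives \eqref{eq:central}. Here $K(e^{2i\theta})=\ln\cos\theta$ for $0<\theta<\pi/2$, so $z_t=e^{2i\theta}$ with $\sin^2\theta=y=1-e^{-2t}$. Since $(\rho-1)/(\rho+1)=\delta$, \eqref{eq:Delta} becomes
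\begin{equation}\label{eq:central_Delta}
\Delta(t)=\theta-\arctan\frac{\tan\theta}\delta+\arctan\sqrt{\frac{2t}\lambda},
\end{equation}
and the generating function is \eqref{eq:expand}.
\end{proof}

The first two central weights are thus given by
\[
\frac\pi2w_0=1-\frac1\delta+\frac1{\sqrt\lambda},
\qquad
\frac\pi2w_1=\frac16-\frac1{2\delta}+\frac1{3\delta^3}+\frac1{4\sqrt\lambda}-\frac1{3\lambda^{3/2}} .
\]

\section{Bounding with Partial Sums}\label{sec:bounds}
Discarding the end of the series in \eqref{eq:main} gives an upper bound. Moving all of the discarded weight onto the first omitted term gives a lower bound.

\begin{defn}
For $r\geq0$, define
\begin{align*}
U_r&=1-\Phi\bigl(\sqrt{2nD}\bigr)-\frac{e^{-nD}}2\sum_{j<r}w_j\beta_j,\\
L_r&=U_r-\frac{e^{-nD}}2\Bigl(1-\sum_{j<r}w_j\Bigr)\beta_r .
\end{align*}
\end{defn}

\begin{thm}\label{thm:bounds}
When $0<k<n$ and $0<p\leq k/n$,
\begin{equation}\label{eq:nested}
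L_0<L_1<L_2<\cdots<\P[B(p,n)>k]<\cdots<U_2<U_1<U_0,
\end{equation}
and, with $\epsilon_r(\kappa)$ as in \eqref{eq:eps},
\begin{equation}\label{eq:gap}
U_r-L_r\leq\tfrac12e^{-nD}\beta_r\leq\epsilon_r(\kappa)\,\P[B(p,n)=k].
\end{equation}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, $U_r$ decreases strictly to the tail. The $\beta_r$ decrease strictly to $0$, so $L_r$ has the same limit, and
\[
L_{r+1}-L_r=\frac{e^{-nD}}2(\beta_r-\beta_{r+1})\sum_{j>r}w_j>0 .
\]
This proves \eqref{eq:nested}. The first inequality in \eqref{eq:gap} is immediate. For the second, note that
\[
\frac{\beta_i}{\beta_{i-1}}=\frac{2i+1}{2\kappa+2i+1},
\qquad
\beta_0=\int_0^1(1-v^2)^\kappa dv\leq\int_0^\infty e^{-\kappa v^2}dv=\frac12\sqrt{\frac\pi\kappa}.
\]
The standard estimate $\P[B(p,n)=k]\geq e^{-nD}/\sqrt{8nab}$ \cite[Lemma 4.7.1]{ash}, together with $nab\leq\kappa$, now gives $e^{-nD}\beta_0/2\leq\sqrt{\pi/2}\;\P[B(p,n)=k]$.
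\end{proof}

Each of the two tails which include the threshold is at least as large as the atom there, so \eqref{eq:gap} controls relative error.

\begin{thm}\label{thm:relative}
Let $0<k<n$, $p\in(0,1)$, and $r\geq0$. The bounds $L_r,U_r$, applied through Remark~\ref{rem:flip} when $p>k/n$ and combined with the value of $\P[B(p,n)=k]$, give upper and lower bounds on both $\P[B(p,n)\geq k]$ and $\P[B(p,n)\leq k]$ with relative error at most $\epsilon_r(\kappa)$. Furthermore
\begin{align}
\epsilon_r(\kappa)&\leq\sqrt{\frac\pi2}\,\min\left\{\frac{(2r+1)!!}{(2\kappa)^r},\ \frac3{2r+3}\right\},\label{eq:rate_poly}\\
\epsilon_r(\kappa)&\leq\sqrt{\frac\pi2}\,\frac{2r+1}{4^r}\qquad\text{when }\kappa\geq r.\label{eq:rate_geom}
\end{align}
\end{thm}
\begin{proof}
By Remark~\ref{rem:flip}, take $p\leq k/n$. The two tails equal $\P[B(p,n)>k]+\P[B(p,n)=k]$ and $1-\P[B(p,n)>k]$, and each is at least $\P[B(p,n)=k]$. The first claim therefore follows from \eqref{eq:gap}.

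For \eqref{eq:rate_poly}, bound each denominator $2\kappa+2i+1$ below by $2\kappa$, or alternatively by $2i+3$. For \eqref{eq:rate_geom}, the product in \eqref{eq:eps} is at most $P_r=\prod_{i=1}^r(2i+1)/(2r+2i+1)$. Since $P_0=1$ and
\[
\frac{P_{r+1}}{P_r}=\frac{(2r+3)^2}{(4r+3)(4r+5)}\leq\frac{(2r+3)^2}{(4r+2)(4r+6)}=\frac{2r+3}{4(2r+1)},
\]
induction gives $P_r\leq(2r+1)4^{-r}$.
\end{proof}

\begin{rem}
When $\kappa<r$, the classical sum for either tail, or for its complement, has at most $r$ terms. Using that sum in this case and \eqref{eq:rate_geom} otherwise, relative error $\varepsilon$ is reached with $O(\ln(1/\varepsilon))$ terms, where the constant is independent of $n$, $k$, and $p$. This counts terms rather than bit operations; note that $\beta_0=4^\kappa/\bigl((2\kappa+1)\binom{2\kappa}\kappa\bigr)$ and the atom each contain one binomial coefficient.
\end{rem}

\section{Relationship to Earlier Bounds}\label{sec:compare}
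For $0<k<n$ and $p\leq k/n$, the inequalities of Zubkov and Serov \cite{zs} state that
\[
U_0-\P[B(p,n)=k]\leq\P[B(p,n)>k]\leq U_0 .
\]
Both sides follow from Lemma~\ref{lem:integral} and the first part of \eqref{eq:Delta_props}. Theorem~\ref{thm:main} identifies the slack in the upper bound exactly, and every term of the series improves that bound strictly. The interval $[L_r,U_r]$ is at most $\epsilon_r(\kappa)$ times as long as the one above. Already $\epsilon_1(\kappa)<3.76/(2\kappa+3)<1$.

For fixed $k/n$, the uniform guarantee of McKay \cite{mckay} is a relative error of order $1/(\si\sqrt n)$, and that of Zhu, Li, and Hayashi \cite{zlh} is a constant factor. (Both sets of bounds sharpen far from the mean, and the latter avoid $\Phi$.) In the same setting, Theorem~\ref{thm:relative} gives order $n^{-r}$ for any $r$, uniformly over $p\in(0,1)$.

The bound $U_1$ is a rigorous form of the saddlepoint approximation. Indeed, for $p<a$, replacing $\beta_0$ in $U_1$ by its asymptotic value $\frac12\sqrt{\pi/\kappa}$ produces
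\[
1-\Phi\bigl(\sqrt{2nD}\bigr)+\frac{e^{-nD}}{\sqrt{2\pi n}}\left(\frac{p\sqrt{b/a}}{a-p}-\frac1{\sqrt{2D}}\right),
\]
which is a lattice version of the formula of Lugannani and Rice \cite{lr}. Other expansions cover narrower ranges. Nemes and Olde Daalhuis \cite{nod} estimate the remainder of an expansion of the incomplete beta function with one parameter fixed, and Elezovi\'c \cite{elezovic} expands the tail to all orders at bounded distance from the mean. For the single bias $p=k/n$, a different convergent series with positive terms is due to Raab \cite{raab}; see also \cite{sp}.

At the center, the normal bounds of \cite[Theorem 5.1]{telgarsky} have additive error $O(1/n)$. The central tail is at least half the probability of a tie after $n+1$ flips. Thus Theorem~\ref{thm:bounds}, applied to \eqref{eq:central}, gives relative error at most $2\epsilon_r((n+1)/2)=O(n^{-r})$, uniformly over $p\in(0,1/2)$.

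\begin{rem}
Conjecture 6.3 of \cite{telgarsky} is equivalent to the inequality
\[
\P[B(p,n)\geq n/2]\geq1-\Phi\bigl((1/2-p)\sqrt m/\si\bigr),
\]
with $n$, $m$, and $p$ as in Theorem~\ref{thm:central}. It is true. In \eqref{eq:central_Delta}, $\tan^2\theta=e^{2t}-1\geq2t$ and $\delta^2\leq-\ln(1-\delta^2)=\lambda$, so $\Delta(t)\leq\theta=\frac12\arg z_t$. By Lemma~\ref{lem:integral}, the central tail is then at least $1-\Phi(\sqrt{m\lambda})$, and $\lambda\leq\delta^2/(1-\delta^2)=(1/2-p)^2/\si^2$. No novelty is claimed here: the central tail is a tail of Student's distribution, and in that form the intermediate bound is due to Wallace \cite{wallace}.
\end{rem}

\section{General Beta Tails via Conformal Mapping}\label{sec:real}
Integrality entered the proof of Theorem~\ref{thm:main} only through the residue calculation \eqref{eq:contour} and the product form of $\beta_j$. Let $I_p$ denote the normalized incomplete beta function.

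\begin{thm}
Let $0<k<n$ be real and $0<p\leq k/n$. Then \eqref{eq:main}, \eqref{eq:nested}, and the first inequality of \eqref{eq:gap} hold with $I_p(k+1,n-k)$ in place of $\P[B(p,n)>k]$, and with
\[
\beta_j=\frac{\Gamma(\kappa+1)\,\Gamma(j+3/2)}{\Gamma(\kappa+j+3/2)} .
\]
\end{thm}
\begin{proof}
It suffices to establish \eqref{eq:contour} for $p<a$. By \cite[(8.17.10)]{dlmf},
\[
I_p(k+1,n-k)=\frac1{2\pi i}\int_{a-i\infty}^{a+i\infty}\Bigl(\frac px\Bigr)^{k+1}\Bigl(\frac{1-p}{1-x}\Bigr)^{n-k}\frac{dx}{x-p}.
\]
Substituting $x=1/(1+z)$ turns the integrand into $e^{n(K(z)-D)}dz/(z-\rho)$. The path becomes the circle with diameter $[-1,z_0]$, traversed clockwise. The integrand is analytic off the real axis and near $z_0$, and it is $O(|1+z|^n)$ near $-1$. Each half of the circle may therefore be deformed to the corresponding half of $\mathcal C$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:boundary}}\label{sec:boundary}
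Write $h^2=s+i\pi\gamma$, $z=Z(h)$, and $z^*=Z(-\bar h)$. Both $h$ and $-\bar h$ lie in $\HH$, and $\Re K(z)=\Re K(z^*)=s$. Thus
\begin{equation}\label{eq:level}
|1+z|\,|z|^{-b}=|1+z^*|\,|z^*|^{-b}.
\end{equation}
The inequality to be shown is
\begin{equation}\label{eq:goal}
|z^*-\rho|\leq|z-\rho|\,\frac{|h+\sqrt D|}{|h-\sqrt D|}.
\end{equation}
The fraction on the right is at least $1$, since $\Re h>0$. There are two cases, according to which edge of $\Sigma$ is nearer the real axis.

\begin{proof}[Proof of \eqref{eq:goal} when $a\leq b$]
Here $h^2$ is on the upper edge, so $z=-\tau$ with $\tau>1$. The function $R\mapsto(R-1)R^{-b}=R^a(1-1/R)$ is strictly increasing for $R>1$. If $|z^*|>\tau$, the right side of \eqref{eq:level} would be at least $(|z^*|-1)|z^*|^{-b}>(\tau-1)\tau^{-b}$, and the last quantity is the left side. So $|z^*|\leq\tau$, and $|z^*-\rho|\leq\tau+\rho=|z-\rho|$.
\end{proof}

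\begin{proof}[Proof of \eqref{eq:goal} when $b<a$]
Now $z^*=-\tau$ with $0<\tau<1$, while $z=X+iY$ lies in $\HH$ and $\Im K(z)=\pi b$. Set
\[
R=|z|,\qquad d=X+\tau,\qquad c=\frac{\Re h}{\Im h},
\]
and
\[
E(\rho)=(\tau+\rho)^2-|z-\rho|^2=\tau^2-R^2+2\rho d .
\]
After squaring, \eqref{eq:goal} is equivalent to
\begin{equation}\label{eq:goal2}
E(\rho)\leq\frac{4\sqrt D\,\Re h}{|S(z)|^2}.
\end{equation}
If $R<\tau$, then $|1+z|R^{-b}\geq(1-R)R^{-b}>(1-\tau)\tau^{-b}$, contradicting \eqref{eq:level}. So $R\geq\tau$, and $E(\rho)\leq0$ whenever $d\leq0$. Assume from now on that $d>0$.

\smallskip
\emph{Step 1: removing $\rho$.}
Suppose $\rho>z_0$. By \eqref{eq:K}, $K'(x)/(x-z_0)$ decreases for $x>0$, so
\[
D=\int_{z_0}^\rho K'(x)\,dx\geq\tfrac12(\rho-z_0)K'(\rho).
\]
Since $\eta'(\rho)=K'(\rho)/(2\sqrt D)$, Lemma~\ref{lem:pick} gives
\[
\frac{4\sqrt D\,\Re h}{|S(z)|^2}\geq\frac{8D\,cY}{K'(\rho)}\geq4(\rho-z_0)\,cY .
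\]
When $\rho=z_0$, the two outer expressions both vanish. As $E(\rho)=E(z_0)+2(\rho-z_0)d$, \eqref{eq:goal2} will follow from
\begin{equation}\label{eq:two}
E(z_0)\leq0\qquad\text{and}\qquad d\leq2cY .
\end{equation}

\smallskip
\emph{Step 2: four estimates.}
Set $\mu=\tau/(b(1-\tau))$ and $\ell=\tau+z_0$, so that
\[
\frac1{1-\tau}=1+b\mu,\qquad \ell=(1-\tau)(1+\mu)z_0 .
\]
First, let $\psi=\arg(1+z)$. Since $1+X>1-\tau>0$, $\psi<\pi/2$. Also $\psi=\pi b+b\arg z>\pi b+b\psi$, so $\psi>\pi z_0$. Hence
\begin{equation}\label{eq:e1}
Y=(1+X)\tan\psi\geq(1-\tau)\pi z_0=\frac{\pi\ell}{1+\mu}.
\end{equation}
Second, by \eqref{eq:level} and Bernoulli's inequality with exponent $2b<1$,
\[
1+\frac d{1-\tau}\leq\frac{|1+z|}{1-\tau}=\Bigl(\frac R\tau\Bigr)^b\leq1+2b\left(\sqrt{\frac R\tau}-1\right).
\]
That is, $\sqrt{R/\tau}\geq1+\mu d/(2\tau)$, or
\begin{equation}\label{eq:e2}
R\geq\tau+\mu d+\frac{\mu^2d^2}{4\tau}.
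\end{equation}
Third, evaluating $s=\Re K(-\tau)$ and using $\ln x\leq x-1$,
\[
-s=b\ln\mu+a\ln\frac{1+b\mu}a\leq b(\mu-1)+b(1+\mu)=2b\mu .
\]
The half-angle formula gives $c=(s+\sqrt{s^2+\pi^2b^2})/(\pi b)$, which increases with $s$. Therefore
\begin{equation}\label{eq:e3}
c\geq\frac{\sqrt{4\mu^2+\pi^2}-2\mu}\pi\geq\frac\pi{4\mu+\pi}\geq\frac3{4(1+\mu)} .
\end{equation}
Fourth, Lemma~\ref{lem:pick} in the case $\rho=z_0$ gives $\Im\bigl(h/(z-z_0)\bigr)\leq0$, which says
\begin{equation}\label{eq:e4}
cY\geq X-z_0=d-\ell .
\end{equation}

\smallskip
\emph{Step 3: the first inequality of \eqref{eq:two}.}
If $\mu\leq2$, then \eqref{eq:e1} gives $|z-z_0|\geq Y\geq\ell$, so $E(z_0)\leq0$. If $\mu>2$, then $z_0/\tau=1/(a\mu)+b/a\leq2<\mu$, because $a>1/2$. In this case \eqref{eq:e2} gives $R^2-\tau^2\geq2\tau\mu d\geq2z_0d$, so again $E(z_0)\leq0$.

\smallskip
\emph{Step 4: the second inequality of \eqref{eq:two}.}
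If $\mu\leq3/4$, then $(1+3\mu)^2-4\mu^2=1+6\mu+5\mu^2<9<\pi^2$. The first bound in \eqref{eq:e3} thus gives $\pi c\geq1+\mu$, and \eqref{eq:e1} gives $cY\geq\ell$. Adding \eqref{eq:e4} yields $2cY\geq d$.

If $\mu>3/4$, use $X=d-\tau$, \eqref{eq:e2}, and the arithmetic-geometric mean inequality to get
\begin{align*}
R+X&\geq(1+\mu)d,\\
R-X&\geq2\tau+\frac{\mu^2d^2}{4\tau}+(\mu-1)d
\geq\bigl((1+\sqrt2)\mu-1\bigr)d\geq\frac49(1+\mu)d .
\end{align*}
The last inequality holds at $\mu=3/4$, where the coefficients of $d$ are $0.81\ldots$ and $7/9$, and its left side grows faster in $\mu$. Multiplying the two lines gives $Y\geq\frac23(1+\mu)d$. Together with the last bound in \eqref{eq:e3}, this yields $2cY\geq d$.
\end{proof}

\end{document}
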